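# The Smallest Detectable Free Discontinuity in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

### With an Application to the Detection of a Trail in the Plane

**Abstract.** A regression surface may jump across a boundary that is unknown and has no smoothness. We determine, up to constant factors, how small such a jump can be and still be detected. The surface has two pieces with bounded $H^s$ norms, for an integer $s\ge1$. They meet on the boundary of a set with bounded perimeter and with volume bounded away from zero and one. The design density is bounded above and below, and the errors are i.i.d. Gaussian with known variance. In the plane the minimax threshold is $(n\sqrt{\log n})^{-(2s-1)/(4s+2)}$, which is $(n\sqrt{\log n})^{-1/6}$ under the Mumford–Shah regularity $s=1$. In dimensions $3\le d<4s$ it is $n^{-(2s-1)/(4s+d)}$. The same tools close the gap left by Arias-Castro, Candès, Helgason and Zeitouni (2008) and Chatterjee and Zeitouni (2018). A directed planar lattice path of length $N$ in standard Gaussian noise becomes detectable at signal level of exact order $(\log N\log\log N)^{-1/2}$. This lies strictly between their upper and lower bounds.

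*Keywords:* discontinuity, finite perimeter, minimax testing, Mumford–Shah functional, unpredictable paths.

## 1 Introduction

When a treatment is assigned by an undisclosed rule, or a service fails over an unmapped area, the evidence is a jump in a regression surface across an unknown set. Before estimating the location and size of that jump, one needs to know whether the sample can reveal it at all.

Gunsilius and Van Dijcke (2025) introduced Free Discontinuity Regression for this setting. Following the Mumford–Shah model, they measure the continuous part of the surface by its Dirichlet energy and the jump set by its area, with no pointwise smoothness of that set. They prove identification and consistency for a fixed surface. This leaves open how large a jump must be, given $n$ observations, for any method to find it.

We answer this question for surfaces with two pieces, Gaussian errors and a design density bounded above and below. For planar surfaces with $H^1$ pieces, separated by a boundary of bounded length that encloses a non-negligible area, the threshold is
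$$\delta_n\asymp\big(n\sqrt{\log n}\,\big)^{-1/6}.$$
Theorem 1 gives the exact order for $H^s$ pieces whenever $2\le d<4s$. At the threshold, the signal-to-noise ratio in a single window of the optimal bandwidth tends to zero. Evidence must therefore be pooled along a boundary whose position is unknown.

The plane is the critical dimension, and it requires two new tools. The first is a screening rule that retains most of a faint one-dimensional set while discarding almost all other sites. The second is a random curve whose number of contacts with any fixed curve has exponential tails at scale $\log N$, where $N$ is the number of grid steps.

We apply these tools to the "trail of evidence" problem, in which the mean is raised along an unknown directed lattice path. Here the slope of the curve is bounded, and the bound forces the path to be unusually straight somewhere. Exploiting this lowers the threshold by exactly a factor $\sqrt{\log\log N}$ (Theorem 2 and Table 1).

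**Table 1: Signal levels for a directed planar path of length $N$**

| | Undetectable below order | Detectable above order |
|---|---|---|
| Arias-Castro et al. (2008), known start | $(\log N\sqrt{\log\log N})^{-1}$ | $(\log N)^{-1/2}$ |
| Chatterjee and Zeitouni (2018), unknown start | $(\log N\sqrt{\log\log N})^{-1}$ | $(\log N)^{-1/2}$ |
| Theorem 2, known or unknown start | $(\log N\log\log N)^{-1/2}$ | $(\log N\log\log N)^{-1/2}$ |

Our results connect several literatures. Work on multivariate boundary estimation mostly treats jumps of fixed size along regular curves (Korostelev and Tsybakov, 1993; Qiu and Yandell, 1997; Kim and Ohn, 2026). Tests for a jump at an unknown point of the line appear in Müller and Stadtmüller (1999) and Porter and Yu (2015). Chi-square tests and second-moment lower bounds are classical (Ingster and Suslina, 2003), as is duplicating a Gaussian sample by adding noise (Nemirovski, 2000).

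The closest work is that in Table 1. Arias-Castro et al. (2008) obtained their lower bound from the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). We keep that strategy, but construct different paths and analyze them by local nondeterminism (Berman, 1973). The delayed merging in our construction resembles the histograms of Datar et al. (2002). Chatterjee and Zeitouni (2018), following Lacoin (2010), amplify a weak signal across scales with polynomial statistics. Our screening statistic is closer to a hierarchical pinning model (Derrida et al., 1992), and we control it by hypercontractivity, as Caravenna et al. (2020) do for polymers. That a Lipschitz function is nearly affine where its slope is nearly maximal is a known principle (Bates et al., 1999).

## 2 Testing for a Free Discontinuity

This section sets out the model and the test. Notation and cited results are collected in Appendix A.

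### 2.1 Regression framework

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i\in\mathcal X=(0,1)^d,\quad i=1,\dots,n. \tag{1}$$
Fix integers $s\ge1$ and $2\le d<4s$, and constants $R>0$, $P>1$, $v\in(0,1/2)$ and $c_X\in(0,1]$.

**Assumption 1.** The $X_i$ are i.i.d. with density $c_X\le f_X\le1/c_X$. The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design.

The surfaces without a jump form the class $\mathcal F_0=\{f:\|f\|_{H^s(\mathcal X)}\le R\}$. The class $\mathcal F_1(\delta)$ consists of the surfaces satisfying the next assumption.

**Assumption 2.** We have $f=f_0+\tau\mathbf 1_G$ with $f_0,\tau\in\mathcal F_0$, $v\le|G|\le1-v$ and $\operatorname{Per}(G;\mathcal X)\le P$. Moreover, $|\tau|\ge\delta$ holds $\mathcal H^{d-1}$-almost everywhere on the reduced boundary $\partial^*G\cap\mathcal X$.

This is a sharp regression discontinuity design with unknown treatment region $G$ and heterogeneous effect $\tau$. The region may have corners, cusps and infinitely many components. For $s=1$, the bounded members of $\mathcal F_1(\delta)$ are $SBV$ functions with finite Mumford–Shah energy.

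**Definition 1.** For $\alpha\in(0,1)$, the *detection threshold* $\delta_n^*(\alpha)$ is the infimum of those $\delta$ for which some test $\phi$, possibly randomized, satisfies
$$\sup_{f\in\mathcal F_0}\mathbb P_f(\phi=1)+\sup_{f\in\mathcal F_1(\delta)}\mathbb P_f(\phi=0)\le\alpha .$$

### 2.2 The test

#### 2.2.1 Local statistics

Let
$$h_n=\begin{cases}(n^2\log n)^{-1/(4s+2)},&d=2,\\ n^{-2/(4s+d)},&d\ge3,\end{cases}\qquad \delta_n=h_n^{s-1/2}.$$
Choose $N=2^L$ with $h=1/N\in(h_n/2,h_n]$. A *window* is a cube in $\mathcal X$ of side $h$ with corners in $(h/2)\mathbb Z^d$. The windows fall into $2^d$ shifted grids, which we call *families*.

Draw independent $Z_i\sim N(0,1)$ and set $Y_i'=(Y_i+Z_i)/\sqrt2$ and $Y_i''=(Y_i-Z_i)/\sqrt2$. Given the design, these are two independent samples with unit variance.

Fix a degree $k\ge s$. In a window $Q$, let $T'_Q$ be the reduction in the residual sum of squares of $Y'$ when the degree of a polynomial fit is raised from $s-1$ to $k$. Define $T''_Q$ from $Y''$ in the same way, and let $\nu$ be the number of added coefficients.

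#### 2.2.2 Screening

We describe screening in a form that also covers Section 4. A finite set of *sites* carries nested partitions into *boxes* of levels $0,\dots,J$. Boxes of level $0$ are single sites. Each box of level $j+1$ is the union of $q_j\in\{2,4\}$ boxes of level $j$, its children. Put
$$\rho_j=2^{\#\{i<j:\ q_i=2\}},\qquad \Lambda=\sum_{j<J:\ q_j=4}\rho_j,\qquad \sigma=\frac1{12\sqrt\Lambda}.$$
Given signs $\xi_x=\pm1$ at the sites, set $W_{\{x\}}=1+\sigma\xi_x$ and
$$W_B=\prod_{i=1}^4\frac{1+W_{B_i}}2\quad\text{or}\quad W_B=W_{B_1}W_{B_2}, \tag{2}$$
according as $B$ has four or two children $B_i$. The *screened set* $\hat S$ is the union of all boxes with $W_B\ge6/5$.

When $d=2$ we apply this rule to each family. The sites are its windows, and $\xi_Q=1$ exactly when $T'_Q$ exceeds the median of $\chi^2_\nu$. We pad the family to an $N\times N$ array with fair signs, and delete the padding from $\hat S$ afterwards. The boxes are dyadic squares of windows, with $J=\lfloor L/4\rfloor$.

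**Definition 2.** Given $b,z>0$, the test rejects if
$$\sum_{Q\in S}(T''_Q-\nu)>2b+z\sqrt{|S|} \tag{3}$$
for some $S$ that is a whole family or, when $d=2$, the screened set of a family.

## 3 Statistical Properties

We first state the threshold and then the two propositions behind its planar case. The proofs are in Appendix B.

### 3.1 The detection threshold

**Theorem 1.** Let Assumption 1 hold and let $2\le d<4s$. For each $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha,d,s,R,P,v,c_X$, such that $c\delta_n\le\delta_n^*(\alpha)\le C\delta_n$ for all large $n$, where
$$\delta_n=\begin{cases}\big(n\sqrt{\log n}\,\big)^{-(2s-1)/(4s+2)},&d=2,\\[2pt] n^{-(2s-1)/(4s+d)},&d\ge3.\end{cases}$$
The upper bound is attained by the test of Definition 2, with suitable constants $k,z$ and $b\asymp nh^{2s}$.

The test does not use $f_X$, while the lower bound holds even if $f_X$ is known and $\tau$ is constant. The same threshold governs locating the jump at any fixed resolution.

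**Corollary 1.** Under the assumptions of Theorem 1, the following hold.

(i) Fix $\alpha\in(0,1)$ and finitely many axis-parallel cubes in $\mathcal X$. There are a constant $C$ and a procedure such that, for large $n$ and every $f\in\mathcal F_1(C\delta_n)$, with probability at least $1-\alpha$ it flags each cube of which $G$ fills a fraction in $[v,1-v]$, and flags no cube contained in $G$ or in its complement.

(ii) For some $c>0$, not even the volume $|G|$ has a uniformly consistent estimator over $\mathcal F_1(c\delta_n)$.

### 3.2 Screening a one-dimensional set

**Proposition 1.** In the setting of Section 2.2.2, let the signs be independent with nonnegative means, and suppose that $\theta:=\rho_J/\Lambda\le1$. There is an absolute constant $C$ such that:

(i) If all signs in the level-$J$ box containing $x$ are fair, then $\mathbb P(x\in\hat S)\le C(J+1)\theta^8$.

(ii) Suppose that $\mathbb E\xi_x\ge a>0$ on a set $\Gamma$ which meets at most $K|\Gamma|2^{-j}$ boxes of level $j$, for each $j\le J$. Then all but a fraction $144K/(a\sqrt\Lambda)$ of the sites $x\in\Gamma$ satisfy $\mathbb P(x\in\hat S)\ge1-C\theta$.

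Only covering numbers enter this statement, so the boundary needs no smoothness. In Theorem 1 we have $\Lambda\asymp\log n$, and a bias of order $(\log n)^{-1/2}$ per window suffices.

### 3.3 Unpredictable boundaries

**Proposition 2.** Let $N=2^L$ with $L\ge2$. In each of the following cases there is a random continuous $\gamma:[0,N]\to\mathbb R$ with $\gamma(0)=0$.

(i) $\Xi=L$, and $\gamma$ is affine between consecutive integers, with slopes whose $p$-th absolute moments are at most $C_p$ for every $p$.

(ii) $\Xi=L\log L$, and $\gamma$ is $1$-Lipschitz.

It has the following property, with absolute constants $c,C$. For every function $y$ and every $u\in\mathbb R$, the number $Z$ of times $t\in(u+2\mathbb Z)\cap[0,N]$ with $|\gamma(t)-y(t)|\le2$ satisfies
$$\mathbb Ee^{\lambda Z}\le1+C\lambda\Xi\qquad\text{for }0\le\lambda\le c/\Xi. \tag{4}$$

## 4 Application: A Trail of Evidence in the Plane

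Suppose that the mean is raised along a thin curve rather than on one side of it. We observe
$$V_{t,y}=\mu\,\mathbf 1\{y=\pi(t)\}+\varepsilon_{t,y},\qquad t\in\{0,\dots,N\},\ y\in\mathbb Z,$$
with i.i.d. $N(0,1)$ errors. The null hypothesis is $\mu=0$. Under the alternative, $\mu=\mu_N>0$ and the integer-valued path $\pi$ is an unknown member of a class $\mathcal C_N$.

**Assumption 3.** The class $\mathcal C_N$ contains all paths with $\pi(0)=0$ and steps $\pm1$. Each of its paths has $|\pi(0)|\le N^2$ and steps in $\{-1,0,1\}$.

This covers both known and unknown starting points. Let $r_N$ be the minimax sum of the two error probabilities.

**Theorem 2.** Let Assumption 3 hold. There is an absolute constant $C$ such that, as $N\to\infty$:

(i) $r_N\to0$ if $\mu_N\sqrt{\log N\log\log N}\ge C$;

(ii) $r_N\to1$ if $\mu_N\sqrt{\log N\log\log N}\to0$.

The iterated logarithm has a geometric origin. Every such path has a long stretch on which the chord slopes, $\Delta$ dyadic scales further down, typically deviate by only $O(\Delta/\log N)$. That scale contributes $\log N/\Delta$ to $\Lambda$, and summing over $\Delta$ gives $\log N\log\log N$. Proposition 2(ii) shows that no further gain is possible.

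## 5 Conclusion

For two-piece Sobolev surfaces in Gaussian noise, bounds on the perimeter and volume of the treatment region determine the order of the smallest detectable jump. We have not found sharp constants, and the test uses the noise variance and the parameters of the class. Dimensions $d\ge4s$, dependent errors and $SBV$ surfaces with more than two pieces are not covered.

## Appendix A: Notation and Cited Results

We write $|\cdot|$ for volume or cardinality, and $\mathcal P_k$ for the polynomials of degree at most $k$. Constants $c,C$ may change from line to line. Sobolev functions are identified with their precise representatives. We use four results.

**(A1)** (Bonami, 1970.) For independent fair signs and $p\ge2$,
$$\Big\|\sum_Sc_S\prod_{x\in S}\xi_x\Big\|_p^2\le\sum_S(p-1)^{|S|}c_S^2.$$

**(A2)** (Ball, 1989.) Sections of a unit cube of codimension $m$ have volume at most $2^{m/2}$. Consequently, if $\zeta$ has independent coordinates uniform on $[-1,1]$, the joint density of $\langle a_1,\zeta\rangle,\dots,\langle a_m,\zeta\rangle$ is at most $\prod_i\operatorname{dist}(a_i,\operatorname{span}\{a_l:l<i\})^{-1}$.

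**(A3)** (Ambrosio et al., 2000, Chapter 3.) On rectangular boxes $Q$ of a fixed shape, $\min(|G\cap Q|,|Q\setminus G|)$ is at most $C\operatorname{Per}(G;Q)^{d/(d-1)}$ and at most $C\operatorname{diam}(Q)\operatorname{Per}(G;Q)$. Indicators of sets with uniformly bounded perimeter are precompact in $L^2(Q)$.

**(A4)** (Ambrosio et al., 2000, Theorem 3.108.) Let $G$ have finite perimeter and let $\tau\in H^1$. On almost every line in a coordinate direction, the jump points of the section of $\mathbf 1_G$ lie in $\partial^*G$, and $\tau$ restricts to a continuous $H^1$ function.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Write $m_B=\log\mathbb EW_B\ge0$ and $\ell_B=\log\big(\mathbb EW_B^2/(\mathbb EW_B)^2\big)$. Let $\varphi(m)=\log\frac{1+e^m}2$. For a box with four children, independence gives
$$m_B=\sum_i\varphi(m_i),\qquad \ell_B=\sum_i\log\big(1+\varphi'(m_i)^2(e^{\ell_i}-1)\big).$$
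For a box with two children, both quantities add. On $[0,1/2]$ we have
$$\frac m2+\frac{m^2}{10}\le\varphi(m)\le m,\qquad \varphi'(m)^2\le\frac14+\frac{9m}{32}.$$

*Step 1: variances.* In this step we allow any $\sigma$ with $\sigma^2\Lambda\le15/144$. Let $u_0=\sigma^2$. Let $u_{j+1}=u_j(1+3u_j)$ if $q_j=4$, and $u_{j+1}=2u_j$ otherwise. By induction,
$$u_j\le\sigma^2\rho_je^{6\sigma^2\Lambda}\le2\sigma^2\rho_j\le1/3.$$
We claim that if $B$ has level $j$ and all boxes strictly inside it have $m\le1/2$, then
$$\ell_B\le u_j(1+4m_B). \tag{5}$$
This is clear for sites and passes to boxes with two children. For four children of level $j$ we have $\ell_i\le3u_j\le1$, so $e^{\ell_i}-1\le\ell_i(1+3u_j)$. Hence
$$\ell_B\le u_{j+1}\sum_i\Big(\frac14+\frac{9m_i}{32}\Big)(1+4m_i)\le u_{j+1}\Big(1+2\sum_im_i\Big)\le u_{j+1}(1+4m_B).$$

*Step 2: part (i).* The variable $W_B-1$ is multilinear in the $\sigma\xi_x$ and has no constant term. By (A1), $\|W_B-1\|_{16}^2$ is at most the variance of $W_B$ with $\sqrt{15}\,\sigma$ in place of $\sigma$. By (5), that variance is at most $C\theta$. Thus $\mathbb P(W_B\ge6/5)\le C\theta^8$. Now sum over the $J+1$ boxes containing $x$.

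*Step 3: growth of the means.* For nonempty $\Gamma'\subset\Gamma$, consider the law in which the signs have mean $a$ on $\Gamma'$ and are fair elsewhere. Suppose that every box has $m_B<1/2$ under this law. Put
$$n_j=K|\Gamma|2^{-j},\qquad x_j=n_j^{-1}\sum_{B\text{ of level }j}m_B.$$
At most $n_j$ terms are nonzero, so $x_j\le1/2$.

If $q_j=2$, then $x_{j+1}=2x_j$. If $q_j=4$, Cauchy–Schwarz gives $x_{j+1}\ge x_j+x_j^2/5$, and so $1/x_{j+1}\le1/x_j-1/6$. Therefore
$$0<\rho_J/x_J\le1/x_0-\Lambda/6.$$
Since $x_0\ge|\Gamma'|\sigma a/(2K|\Gamma|)$, we obtain
$$|\Gamma'|\le144K|\Gamma|/(a\sqrt\Lambda). \tag{6}$$

*Step 4: part (ii).* Start with $\Gamma'=\Gamma$. If some box has $m_B\ge1/2$ under the law of Step 3, choose one that is minimal under inclusion. It has $m_B\le2$, so $\ell_B\le C\theta$ by (5). Because $e^{1/2}>6/5$, Chebyshev's inequality gives $\mathbb P(W_B\ge6/5)\ge1-C\theta$. The same bound holds under the true law, since $W_B$ increases in every sign.

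Remove the sites of $B$ from $\Gamma'$ and repeat. Each round removes at least one site, and every removed site has the required property. The final remainder satisfies (6). ∎

### B.2 Proof of Proposition 2

Let $A$ range over the dyadic subintervals of $[0,N)$ of length at least one. Let the $\zeta_A$ be independent and uniform on $[-1,1]$. Both curves have the form
$$\gamma(t)=\int_0^t\sum_A\zeta_Aw_A.$$
The deterministic weights $w_A\ge0$ are supported on $A$ and satisfy two conditions, for some $\beta>0$ and some function $\omega$ with values in $(0,1]$:

(W1) $\int w_A=\beta|A|$.

(W2) For every dyadic $D$ and integer $\Delta\ge0$ with $2^\Delta|D|\le N$,
$$\sum_{A\supseteq D,\ |A|\le2^\Delta|D|}\Big(\int_Dw_A\Big)^2\ge|D|^2\omega(\Delta)^2.$$

We first show that these conditions imply (4) with $\Xi_0=\sum_{\Delta=0}^L1/\omega(\Delta)$ in place of $\Xi$.

*Step 1: joint contact probabilities.* Take times $2\le t_1<\dots<t_m$ in the progression, and let $t_0=0$. Each gap $I_i=(t_{i-1},t_i)$ has length at least $2$. Up to endpoints, it therefore contains a dyadic $D_i$ with $|D_i|\ge|I_i|/4$. The increment of $\gamma$ over $I_i$ is $\langle a_i,\zeta\rangle$, where $a_i(A)=\int_{I_i}w_A$.

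Order the gaps by decreasing length, breaking ties from left to right. The *neighbors* of $I_i$ are the nearest earlier gap on its left and the nearest earlier gap on its right, where these exist. Its *parent* is the later of its neighbors. Let $r_i$ be the length of the parent, with $r_i=N$ for the first gap in the order. Put $\Delta_i=\lfloor\log_2(r_i/|I_i|)\rfloor$.

By (W2) there is a unit vector $x\ge0$, supported on intervals $A\supseteq D_i$ with $|A|\le r_i$, such that $\langle a_i,x\rangle\ge|D_i|\omega(\Delta_i)$. These intervals are too short to reach past a neighbor. Thus $\langle a_l,x\rangle=0$ for all other earlier gaps.

For a neighbor $I_l$, (W1) gives $0\le\langle a_l,x\rangle\le2\beta r_i\le8\beta|D_l|$. We can make this product zero by changing the coordinate $x(D_l)$ by at most $8$, which affects no other gap. The corrected vector has norm at most $17$ and is orthogonal to all earlier $a_l$. So the distance from $a_i$ to their span is at least $|I_i|\omega(\Delta_i)/68$.

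Contact at all the $t_i$ confines each increment to an interval of length $8$. By (A2),
$$\mathbb P(\text{contact at }t_1,\dots,t_m)\le\prod_{i=1}^m\frac C{|I_i|\,\omega(\Delta_i)}. \tag{7}$$

*Step 2: summation.* The parent relation defines a binary tree. Its root is the first gap in the order, and its two subtrees are built in the same way from the gaps on either side. There are at most $4^m$ such trees.

Fix a tree and sum (7) over the gap lengths, starting from the leaves. Given the length of its parent, each gap contributes at most $C\Xi_0$, because $\sum1/|I_i|\le C$ over the lengths with a given $\Delta_i$.

Let $Z'$ count the contacts at times $t\ge2$. We have shown that $\mathbb E\binom{Z'}m\le(C\Xi_0)^m$. Now (4) follows from $Z\le1+Z'$ and $e^{\lambda Z'}=\sum_m(e^\lambda-1)^m\binom{Z'}m$.

*Step 3: case (i).* Take $w_A=(L+1)^{-1/2}\mathbf 1_A$. Then $\omega(\Delta)^2=(\Delta+1)/(L+1)$, so $\Xi_0\le CL$. Each slope is a normalized sum of $L+1$ independent, centered, bounded variables, and so has bounded moments.

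*Step 4: case (ii).* We assign each time $t$ to at most one interval by means of a tournament. Let $M$ be the least power of two exceeding $L$. The players are $0,\dots,M-1$, grouped into dyadic blocks.

A singleton block is won by its member. A block $\{a,\dots,a+b-1\}$ with $b\ge2$ has *match time* $a+2b$. It is won by the winner of its lower or upper half, according as binary digit number $a+2b$ of $t/N$ is $0$ or $1$. Match times increase strictly with inclusion of blocks. Let $\kappa(t)$ be the overall winner. For $A$ of length $N2^{-j}$, set
$$w_A(t)=\mathbf 1\{t\in A,\ \kappa(t)=j\}.$$
Then $\sum_Aw_A\le1$, so $\gamma$ is $1$-Lipschitz.

An interval $D$ of length $N2^{-j}$ fixes the first $j$ digits. Call a block *settled* if it is a singleton or its match time is at most $j$. The winner of a maximal settled block of size $b$ is constant on $D$. This player wins the tournament on a fraction $b/M$ of $D$, since its remaining matches use distinct free digits. The singleton $\{j\}$ is a maximal settled block, so (W1) holds with $\beta=1/M$.

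For (W2), let $\Delta\le j$ and $\Delta'=\lfloor\Delta/2\rfloor$. Take the maximal settled block containing $j-\Delta'$, and let $b$ be its size. It is not the full set of players, whose match time is $2M$. The next larger block is unsettled and starts at or before $j-\Delta'$. Hence $4b>\Delta'$, and so $b\ge(\Delta+1)/8$.

If $b\ge2$, being settled forces $b<\Delta'$. In all cases the block therefore lies in $[j-\Delta,j]$. Its winner corresponds to an interval $A\supseteq D$ with $|A|\le2^\Delta|D|$ and $\int_Dw_A=b|D|/M$. Thus we may take $\omega(\Delta)=(\Delta+1)/(8M)$, and $\Xi_0\le CL\log L$. ∎

### B.3 Proof of Theorem 1: upper bound

Set $\delta=C_0h^{s-1/2}$, with a large constant $C_0$ chosen last. Fix $\alpha'=\alpha/10$.

Since $d<4s$, the quantity $nh^d$ grows like a power of $n$. With probability tending to one, the polynomial fits in all windows thus have full rank. Given such a design, the $T'_Q$ and $T''_Q$ in one family are independent noncentral $\chi^2_\nu$ variables, with noncentralities
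$$e_Q=\tfrac12nh^d\big(\operatorname{dist}_Q(f,\mathcal P_{s-1})^2-\operatorname{dist}_Q(f,\mathcal P_k)^2\big). \tag{8}$$
The distances are taken in the empirical norm $\|u\|_Q^2=(nh^d)^{-1}\sum_{X_i\in Q}u(X_i)^2$. Write $e(S)=\sum_{Q\in S}e_Q$ and $c_0=2^{-d-1}$.

**Lemma 1.** For small $h$ and every $G$ in Assumption 2, some family contains a set $\Gamma_1$ of at least $cN^{d-1}$ windows, each of which $G$ fills to a fraction in $[c_0,1-c_0]$. If $d=2$, we can also arrange that $\Gamma_1$ meets at most $CN2^{-j}$ boxes of level $j$, for all $j\le J$.

*Proof.* Let $G_h$ be the union of the grid cubes of side $h/2$ that are more than half filled by $G$. By (A3), $|G\triangle G_h|\le CPh$, so $|G_h|\in[v/2,1-v/2]$. By (A3) again, the interface of $G_h$ inside $\mathcal X$ has at least $cN^{d-1}$ faces.

The two cubes at each face lie in a window that $G$ fills to a fraction in $[c_0,1-c_0]$. Each window arises from boundedly many faces. Choosing the family with the most such windows proves the first claim.

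Now let $d=2$. The rectangle formed by the two squares at an interface edge carries perimeter at least $ch$ of $G$. So the interface has total length at most $CP$. An even number of its edges meet at each interior grid vertex. Each connected component, of length $\ell_i$ say, is therefore itself the interface of a union of squares $U_i$. By (A3) we may take $|U_i|\le C\ell_i^2$.

The symmetric difference of all the $U_i$ is $G_h$ or its complement. Hence
$$v/2\le C\sum_i\ell_i^2\le CP\max_i\ell_i.$$
Use only the edges of the longest component to form $\Gamma_1$. There are at least $cN$ of them. A connected set of length at most $CP$ is covered by $CN2^{-j}$ squares of side $2^jh$, which proves the second claim. ∎

**Lemma 2.** There are $k$ and $c_1>0$, independent of $C_0$, such that the following holds for large $C_0$ and $n$. For every $f\in\mathcal F_1(\delta)$, with probability at least $1-\alpha'$ over the design, at least a quarter of the windows of $\Gamma_1$ have $e_Q\ge c_1n\delta^2h^d$.

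*Proof.* Let $\eta>0$ be small, and rescale each window to the unit cube. Discard the windows in which the rescaled perimeter exceeds $K_0$. There are at most $PN^{d-1}/K_0$ of these. Also discard those in which the rescaled $H^s$ seminorm of $f_0$ or $\tau$ exceeds $\eta\delta$. Their number is at most
$$2R^2h^{2s-d}/(\eta\delta)^2=2R^2N^{d-1}/(\eta C_0)^2.$$
For large $K_0$ and $\eta C_0$, half of $\Gamma_1$ remains.

Fix a remaining window, and let $\|\cdot\|$ be its rescaled $L^2$ norm. By the Poincaré inequality, $f_0$ and $\tau$ are within $C\eta\delta$ in $H^1$ of polynomials $p_0,p\in\mathcal P_{s-1}$.

The variance of $\mathbf 1_G$ on the cube is bounded below. It is at most the sum over the coordinates of the average variances along lines. Thus, in some direction, a fraction at least $c$ of the lines meet both $G$ and its complement in positive length. By (A4) and Assumption 2, $\sup|\tau|\ge\delta$ on almost all these lines. Integrating the one-dimensional Sobolev inequality gives $\|\tau\|_{H^1}\ge c\delta$. For small $\eta$ it follows that $\|p\|\ge c\delta$.

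By the compactness in (A3), for large $k=k(\eta,K_0)$ we can write
$$f-p_0=p\mathbf 1_G+r_1,\qquad p\mathbf 1_G=q+r_2,\qquad q\in\mathcal P_k,\quad\|r_1\|+\|r_2\|\le C\eta\|p\|.$$
By Markov's inequality, $\|r_1\|_Q^2+\|r_2\|_Q^2\le\eta\|p\|^2$ with probability at least $1-C\eta$.

Nonzero polynomials vanish only on null sets, and the unit sphere of $\mathcal P_{s-1}$ is compact. Hence $\int_Eu^2\ge c\|u\|^2$ for all $u\in\mathcal P_{s-1}$ and all subsets $E$ of the cube with $|E|\ge c_0$. The entries of the empirical Gram matrices on $G$ and on its complement have variance $O(1/(nh^d))$. With probability $1-o(1)$, therefore, all $u\in\mathcal P_{s-1}$ satisfy
$$\|p\mathbf 1_G-u\|_Q^2\ge c\big(\|p-u\|^2+\|u\|^2\big)\ge c\|p\|^2/2.$$
Here $c$ does not depend on $\eta$. For small $\eta$, (8) now gives $e_Q\ge c_1n\delta^2h^d$ with probability at least $1-C\eta-o(1)$. Markov's inequality for the number of failing windows completes the proof. ∎

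*Level.* For $f\in\mathcal F_0$, the Poincaré inequality gives $\mathbb E\sum_Qe_Q\le Cnh^{2s}$. Choose $b$ to be a multiple of $nh^{2s}$ such that $\sum_Qe_Q\le b$ with probability at least $1-\alpha'$. Then $b\asymp N/\sqrt L$ for $d=2$, and $b\asymp N^{d/2}$ for $d\ge3$.

Given the design and the screened sets, the sum in (3) has mean $e(S)$ and variance $2\nu|S|+4e(S)$. By Chebyshev's inequality, each of the following statements fails with probability at most $2\nu/z^2+4/b$:
$$\text{if }e(S)\le b,\text{ then (3) is false;}\qquad\text{if }e(S)\ge4b+2z\sqrt{|S|},\text{ then (3) is true.} \tag{9}$$
Choose $z$ so that this probability is at most $2^{-d-1}\alpha'$ for large $n$. The level is then at most $2\alpha'+o(1)$.

*Power.* Condition on a design as in Lemma 2, and let $\Gamma$ be the set of windows it provides. For large $C_0$,
$$e(\Gamma')\ge cC_0^2\,b\qquad\text{for every }\Gamma'\subset\Gamma\text{ with }|\Gamma'|\ge|\Gamma|/3. \tag{10}$$
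If $d\ge3$, the whole family satisfies the second condition in (9), once $C_0$ is large. The same is true if $d=2$ and the family has total noncentrality at least $NL$.

It remains to treat $d=2$ with total noncentrality below $NL$. A noncentral $\chi^2_\nu$ law is a mixture of the $\chi^2_{\nu+2m}$ laws with $m\sim\text{Poisson}(e_Q/2)$. Hence
$$c\min(e_Q,1)\le\mathbb E\xi_Q\le e_Q.$$
Proposition 1(ii) applies with $a=cC_0^2/\sqrt L$, $\Lambda=J$, $\theta=1/J$ and $K$ independent of $C_0$. For large $C_0$, with probability tending to one, $\hat S$ contains a third of $\Gamma$.

To bound $|\hat S|$, couple each $\xi_Q$ with a fair sign so that the two differ with probability at most $e_Q$. A changed sign affects at most $4^J\le\sqrt N$ sites. By Proposition 1(i),
$$\mathbb E|\hat S|\le CN^2L^{-7}+N^{3/2}L.$$
Thus $\sqrt{|\hat S|}\le NL^{-3}=o(b)$ with probability tending to one. By (10), $\hat S$ then satisfies the second condition in (9). In every case the type II error is at most $2\alpha'+o(1)$. ∎

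### B.4 Proof of Theorem 1: lower bound

Let $\Xi=L$ if $d=2$, and $\Xi=1$ if $d\ge3$. Then $n^2h^{4s+d}\le C/\Xi$.

**Lemma 3.** There is a random smooth $g$ on $[0,1]^{d-1}$ with $\mathbb E\sup|g|\le C$ and $\sup_x\mathbb E|h^{j-1}\nabla^jg(x)|^p\le C_{j,p}$ for all $j,p\ge1$. For every fixed measurable $\tilde g$, the variable
$$\mathcal T=h^{-1}\big|\{x:|g(x)-\tilde g(x)|\le h\}\big|$$
satisfies $\mathbb Ee^{\lambda\mathcal T}\le1+C\lambda\Xi$ for $0\le\lambda\le c/\Xi$.

*Proof.* Let $d=2$. Take a smooth nondecreasing $\Omega$ that vanishes near $0$ and satisfies $\Omega(t+1)=\Omega(t)+1$. With $\gamma$ from Proposition 2(i), put $g(x)=h\gamma(\Omega(x/h))$. The moment bounds follow from those on the slopes.

Write $\mathcal T=\int_0^2Z_u\,du$, where $Z_u$ counts the contacts at points $x\in h(u+2\mathbb Z)$. These correspond to times in $\Omega(u)+2\mathbb Z$. Jensen's inequality gives $\mathbb Ee^{\lambda\mathcal T}\le\sup_u\mathbb Ee^{2\lambda Z_u}$, and (4) applies.

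For $d\ge3$ we let $g$ depend on two coordinates only, so take $x\in[0,1]^2$. Let $\psi$ be smooth, equal to one on $[-\frac12,\frac12]^2$ and supported in $[-1,1]^2$. With independent $\zeta_{j,a}$ uniform on $[-1,1]$, put
$$g(x)=\sum_{j=0}^L2^{-3j/2}\sum_{a\in\mathbb Z^2}\zeta_{j,a}\,\psi(2^jx-a).$$
The bounds on $g$ and its derivatives hold deterministically.

Given points $x^1,\dots,x^m$, let $r_1=1$ and $r_i=\min_{l<i}|x^i-x^l|_\infty$. If $r_i\ge4h$, some bump with $2^{-j}\in(r_i/8,r_i/4]$ equals one at $x^i$ and vanishes at all earlier points. Apply (A2) to the points with $r_i\ge4h$. For the other points, $Chr_i^{-3/2}\ge1$. So the probability of contact at all $m$ points is at most $\prod_iChr_i^{-3/2}$.

Since $\int r_i^{-3/2}dx^i\le Ci$, integration gives $\mathbb E\mathcal T^m\le C^mm!$, which proves the claim. ∎

*The prior.* Split $(0,1)^{d-1}$ into cubes of side $h$, and let $i(x)$ index the one containing $x$. Let the $U_i$ be i.i.d., independent of $g$, with a smooth density supported in $(0,1)$. For a small fixed $\epsilon>0$, set
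$$G=\{(x,y)\in\mathcal X:\ y<\tfrac12+\epsilon g(x)+\epsilon hU_{i(x)}\},\qquad\Theta=\mathbb E[\mathbf 1_G\mid g],\qquad f=\delta(\mathbf 1_G-\Theta).$$
Then
$$\operatorname{Per}(G;\mathcal X)\le1+\epsilon\int|\nabla g|+(d-1)\epsilon,\qquad\big||G|-\tfrac12\big|\le\epsilon(\sup|g|+h).$$

The function $\Theta$ is a fixed smooth function of $(y-\frac12-\epsilon g(x))/(\epsilon h)$. Its derivatives vanish outside a band of height $\epsilon h$. By Lemma 3 and the chain rule, $\mathbb E\|\Theta\|_{H^s}^2\le C_\epsilon h^{1-2s}$.

Take $\delta=c_2h^{s-1/2}$. Choose first $\epsilon$ and then $c_2$ small. By Markov's inequality, $f\in\mathcal F_1(\delta)$ with probability at least $1-(1-\alpha)/3$, with $f_0=-\delta\Theta$ and $\tau=\delta$.

*The second moment.* Let $\bar{\mathbb P}$ be the law of the data under this prior, and let $\mathbb P_0$ be their law under $f=0$. Let $\tilde f$ be an independent copy of $f$, built from $\tilde g$. Since $|f\tilde f|\le\delta^2\le1$,
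$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E\Big(\int e^{f\tilde f}f_X\Big)^n\le\mathbb E\exp\Big(n\int f\tilde f\,f_X+n\int(f\tilde f)^2f_X\Big).$$

The product $f\tilde f$ vanishes unless $|g(x)-\tilde g(x)|\le h$. Let $t_i\in[0,1]$ be the fraction of the $i$-th base cube on which this inequality holds, so that $\sum_it_i=h^{2-d}\mathcal T$.

Given $g$ and $\tilde g$, the columns over the base cubes contribute independent terms to $n\int f\tilde ff_X$. These terms are centered, by the definition of $\Theta$, and are bounded by $Cn\delta^2h^dt_i$. The second term in the exponent is at most $Cn\delta^4h^d\sum_it_i$. Using Hoeffding's lemma, $nh^d\ge1$ and Lemma 3, we obtain
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\mathbb E\exp\big(Cn^2\delta^4h^{d+2}\mathcal T\big)\le\mathbb E\exp\big(Cc_2^4\mathcal T/\Xi\big)\le1+Cc_2^4.$$
For small $c_2$, the total variation distance is at most $(1-\alpha)/3$. Every test then has total error at least $1-\frac23(1-\alpha)>\alpha$. ∎

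### B.5 Proof of Corollary 1

For (i), rescale each cube to $\mathcal X$. With probability tending to one it contains order $n$ observations, and their conditional density is bounded above and below. Apply Theorem 1 in each cube, with enlarged $R$ and $P$ and with $\alpha$ divided by twice the number of cubes. On a cube contained in $G$ or in its complement, $f$ equals $f_0+\tau$ or $f_0$, and so belongs to the enlarged null class.

For (ii), the height $1/2$ in Section B.4 may be replaced by any number in $(v,1-v)$. Take two different heights, and choose $\epsilon$ and $c_2$ small. The resulting values of $|G|$ are separated with high probability, while both laws of the data are close to $\mathbb P_0$ in total variation. ∎

### B.6 Proof of Theorem 2

**Part (ii).** Take $\gamma$ from Proposition 2(ii) on the smallest interval $[0,2^L]$ containing $[0,N]$, and set
$$\pi(t)=2\lfloor(\gamma(t)+t)/2\rfloor-t.$$
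This path starts at $0$, has steps $\pm1$ and stays within distance $2$ of $\gamma$. Let $\tilde\pi$ be an independent copy. Under the null, the second moment of the mixture likelihood ratio is
$$\mathbb E\exp\big(\mu_N^2\,\#\{t:\pi(t)=\tilde\pi(t)\}\big).$$
Condition on $\tilde\pi$, separate even and odd times by Cauchy–Schwarz, and apply (4). The second moment is at most $1+C\mu_N^2L\log L$, which tends to one. Hence $r_N\to1$.

**Part (i).** Let $L=\lfloor\log_2N\rfloor$, and use only the times in $[0,2^L]$.

*Step 1: a straight stretch.* Let $m(j)\in[-1,1]$ be the largest chord slope of $\pi$ over dyadic intervals of length $2^{L-j}$. Choose $j_0\in\{0,\dots,L\}$ maximizing $m(j)-4j/L$. Comparison with $j=0$ gives $j_0\le L/2$.

Put $J_0=L-j_0$. Let $I_0$ be an interval of length $2^{J_0}$ attaining $m(j_0)$, and let $g$ be $\pi$ minus its chord over $I_0$. By the choice of $j_0$, the chord slope of $g$ on any dyadic $I\subset I_0$ of length $2^{J_0-\Delta}$ is at most $4\Delta/L$.

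An interval $[t,t']\subset I$ with integer endpoints is a union of dyadic intervals, at most two of each length. Therefore
$$g(t')-g(t)\le2\sum_{i\ge0}2^{-i}|I|\,\frac{4(\Delta+i)}L=\frac{16(\Delta+1)|I|}L.$$
Compare the maximum of $g$ on $I$ with its value at the left endpoint, and the minimum with its value at the right endpoint. This gives
$$\operatorname{osc}_Ig\le g(\min I)-g(\max I)+32(\Delta+1)|I|/L.$$
When we sum over the $2^\Delta$ intervals, the endpoint terms telescope to zero:
$$\sum_I\operatorname{osc}_Ig\le32(\Delta+1)2^{J_0}/L. \tag{11}$$

*Step 2: boxes.* A *frame* is a dyadic interval of length $2^{J_0}$, with $J_0\ge L/2$, together with possible values of the path at its endpoints. There are $O(N^4)$ frames. In a frame, shear the lattice by subtracting the integer part of the chord from each height.

Put $J=J_0-\lceil\sqrt L\rceil$. For $j\le J$, let $\rho_j$ be the largest power of two not exceeding $J_0/(J_0-j)$. Use boxes of width $2^j$ and height $H_j=2^j/\rho_j$. We have $\rho_0=1$ and $\rho_{j+1}/\rho_j\in\{1,2\}$, so this is a system of boxes as in Section 2.2.2. It satisfies
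$$\Lambda\ge\sum_{j<J}\rho_j-\rho_J\ge cL\log L,\qquad\rho_J\le\sqrt L,\qquad\theta\le CL^{-1/2}.$$
As sites, take those in the level-$J$ boxes that meet the sheared strip $|y|\le32\cdot2^{J_0}/L+1$. There are at most $C4^{J_0}/L$ of them.

In the frame of Step 1, let $\Gamma$ be the $2^{J_0}$ sites of the path, omitting the right endpoint. By (11) with $\Delta=0$, they lie in the strip. Now take $j\le J$ and $\Delta=J_0-j$. Then $H_j\ge2^j\Delta/L$. By (11), the number of level-$j$ boxes meeting $\Gamma$ is at most
$$\sum_I\big(3+\operatorname{osc}_Ig/H_j\big)\le67\cdot2^\Delta=67|\Gamma|2^{-j}.$$

*Step 3: the test.* As in Section 2.2.1, split the data into independent copies $V'$ and $V''$, with unit variance and signal $\mu_N/\sqrt2$. In each frame, compute $\hat S$ from the signs of $V'$. Reject if, in some frame,
$$\sum_{x\in\hat S}V''_x>4\sqrt{L|\hat S|}.$$
Under the null this has probability $O(N^4e^{-8L})$, which tends to zero.

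Under the alternative, consider the frame of Step 1. Proposition 1(ii) applies with $a=c\min(\mu_N,1)$ and $K=67$. If the constant in the theorem is large, then $|\hat S\cap\Gamma|\ge2^{J_0}/3$ with probability tending to one.

The level-$J$ boxes meeting $\Gamma$ contain at most $67\cdot4^{J_0}2^{-\sqrt L}$ sites. Proposition 1(i) applies to all other sites, so $\mathbb E|\hat S|\le C4^{J_0}L^{-4}$. Thus $|\hat S|\le4^{J_0}L^{-3}$ with probability tending to one.

On these two events, and given $V'$, the statistic $|\hat S|^{-1/2}\sum_{x\in\hat S}V''_x$ is Gaussian with unit variance. Its mean is at least
$$\mu_NL^{3/2}/5\ge cL/\sqrt{\log L},$$
which is of larger order than $4\sqrt L$. The power therefore tends to one, uniformly in $\pi$. ∎
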